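\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{sectsty}
\sectionfont{\centering}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vect}{\operatorname{vec}}

\begin{document}

\title{\bf A Sharp Chi-Square Bound for Proportional Means and a Test for Complier Characteristics with Arbitrarily Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
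\maketitle

\begin{abstract}
We show that the compliers of two independent instruments can be compared with no lower bound on the strength of either instrument, and with no loss of local power when both are strong. The test is a continuously updated version of the doubly robust test of \citet{singh2019}, and it keeps their critical value. It rests on an exact inequality. For two independent Gaussian vectors in $\mathbb{R}^k$ with proportional means and arbitrary known covariances, the likelihood ratio statistic for proportionality is stochastically dominated by $\chi^2_{k-1}$. This was previously known for proportional covariances. More generally, we prove the chi-square bound for the subvector Anderson--Rubin statistic whenever the covariance is a sum of two positive semidefinite Kronecker products, and we show that it can fail for three.
\end{abstract}
\textit{keywords:} Compliers; Errors in Variables; Subvector Inference; Weak Instruments.

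\section{Introduction and related work}\label{sec:intro}

Two instruments for the same treatment may move different people. Comparing their compliers is therefore a standard way to judge how far an instrumental variable estimate can be extrapolated \citep{angrist1998,angrist2013}. \citet{singh2019} turn this comparison into a doubly robust Wald test that accommodates machine learning. Their test divides by the two estimated complier shares, and its justification treats both shares as fixed and positive. Yet a small share is the main reason to suspect that compliers are unusual. We prove that, for instruments that are independent given covariates, a continuously updated version of the test is valid uniformly over both shares. It has the same critical value as the Wald test and is asymptotically equivalent to it when the instruments are strong.

Behind this result is an old problem. Let $M_1\sim\mathcal{N}(\mu_1,S_1)$ and $M_2\sim\mathcal{N}(\mu_2,S_2)$ be independent vectors in $\mathbb{R}^k$ with known covariances. The likelihood ratio statistic for the hypothesis that $\mu_1$ and $\mu_2$ are proportional is
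\begin{equation}\label{eq:intro}
J=\inf_{\beta\in\mathbb{R}}\,(M_2-\beta M_1)^{\top}(S_2+\beta^2S_1)^{-1}(M_2-\beta M_1).
\end{equation}
The same criterion measures the fit of a line when both coordinates have errors \citep{york1966} and gives the exact $Q$ statistic of Mendelian randomization \citep{bowden2019}. The same hypothesis is the overidentifying restriction in two sample instrumental variable regression \citep{kasenally2026}. Practitioners compare $J$ with $\chi^2_{k-1}$. Wilks' theorem supports this practice when the means are large. Near zero the null hypothesis has a singularity, and likelihood ratio tests can overreject at singularities \citep{drton2009}. Our main theorem is that
$$
\pr(J>c)\leq\pr(\chi^2_{k-1}>c)
$$
for every dimension $k$, all proportional means, all covariances, and every $c$.

The closest earlier results assume that $S_1$ and $S_2$ are proportional, or more generally that the joint covariance is a single Kronecker product. \citet{guggenberger2012} prove the chi-square bound in that case, for the subvector version of the test of \citet{anderson1949}. \citet{katiyar2021} prove it for \eqref{eq:intro} with $S_1=S_2=I$. \citet{guggenberger2019} and \citet{hoekstra2026} refine the critical value under the same structure. For unrestricted covariances the bound is false \citep{lee2015}, and existing remedies change the test. One may use the larger $\chi^2_k$ critical value \citep{stock2000,moreira2026}, use a two step Bonferroni type procedure \citep{andrews2017}, or select between that procedure and a Kronecker test according to the data \citep{guggenberger2024}. Robust inference for the average effect among the compliers of one instrument involves no such difficulty, since the null hypothesis fixes the ratio \citep{fieller1954,ma2023}. In a comparison of two instruments, the ratio of the complier shares remains as a weakly identified nuisance parameter.

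We also determine how many Kronecker products the bound can tolerate. It holds for any sum of two with positive semidefinite factors, whatever the number of nuisance coefficients. For a sum of three it can fail, at any given significance level. The proof of the bound borrows two devices. Conditioning on an estimate of the nuisance mean comes from \citet{moreira2003} and \citet{kleibergen2005}, and measuring a region sphere by sphere goes back to \citet{hotelling1939}. The new ingredient is a reflection inequality that involves no bound on curvature, in contrast to the geometric method of \citet{andrews2016}.

Section~\ref{sec:framework} defines the complier parameters and the statistic. Section~\ref{sec:insight} explains and proves the reflection inequality. Section~\ref{sec:bound} derives the chi-square bound and its limits. Section~\ref{sec:test} gives the test for compliers, and Section~\ref{sec:conc} concludes. Appendix~\ref{sec:inference} contains the asymptotic arguments, and Appendix~\ref{sec:three} contains the counterexample.

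\section{Framework}\label{sec:framework}

We observe $n$ independent copies of $W=(Y,D,Z_1,Z_2,X)$, consisting of an outcome, a binary treatment, two binary instruments, and covariates. Write $Y^{(d)}$ for the potential outcomes and $D^{(z_1,z_2)}$ for the potential treatments. The compliers of the two instruments, and their shares, are
$$
\mathcal{C}_1=\{D^{(1,Z_2)}>D^{(0,Z_2)}\},\quad \mathcal{C}_2=\{D^{(Z_1,1)}>D^{(Z_1,0)}\},\quad \omega_l=\pr(\mathcal{C}_l).
$$

\begin{assumption}[Two independent instruments]\label{as:id}
Assume
\begin{enumerate}
\item Independence: $Z_1$, $Z_2$, and the collection of potential outcomes and treatments are mutually independent given $X$.
\item Exclusion: $D=D^{(Z_1,Z_2)}$ and $Y=Y^{(D)}$.
\item Overlap: $\pi_l(X)=\pr(Z_l=1\mid X)$ is in $(0,1)$ for $l=1,2$.
\item Monotonicity: $D^{(z_1,z_2)}$ is nondecreasing in each argument, and $\omega_1,\omega_2>0$.
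\end{enumerate}
\end{assumption}

Independence between the instruments holds by design when two encouragements are randomized separately. It is also the natural idealization for twin births and sibling sex composition, the pair studied by \citet{singh2019}.

\begin{definition}[Complier parameters]\label{def:theta}
For a known function $h$ with values in $\mathbb{R}^{k-1}$, where $k\geq2$, let
$$
\theta_l=E\{h(Y^{(1)},1,X)-h(Y^{(0)},0,X)\mid\mathcal{C}_l\},\quad l=1,2.
$$
\end{definition}

The choice $h=d\,f(x)$ gives average complier characteristics, $h=y$ gives the local average treatment effect, and $h=d\,1_{y\leq y_0}$ gives a point of a counterfactual distribution function. Let $V=\{h(Y,D,X)^{\top},D\}^{\top}$ and $\gamma_l(Z_l,X)=E(V\mid Z_l,X)$. The doubly robust score for instrument $l$ is
\begin{equation}\label{eq:score}
\eta_l=\gamma_l(1,X)-\gamma_l(0,X)+\alpha_l\{V-\gamma_l(Z_l,X)\},\quad \alpha_l=\frac{Z_l}{\pi_l(X)}-\frac{1-Z_l}{1-\pi_l(X)}.
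\end{equation}
The moment function of \citet{singh2019}, which builds on \citet{abadie2003} and \citet{tan2006}, is $(I,\,-\theta)\eta_l$. Switching $Z_l$ from zero to one changes $V$ only on $\mathcal{C}_l$, so
$$
\mu_l=E(\eta_l)=\omega_l(\theta_l^{\top},1)^{\top}.
$$
Hence $\theta_1=\theta_2$ if and only if the $k\times2$ matrix $(\mu_1,\mu_2)$ has linearly dependent columns. We define the statistic for any number $p$ of columns, with $2\leq p\leq k$.

\begin{definition}[Continuously updated statistic]\label{def:J}
For a $k\times p$ matrix $M$ and a positive definite $kp\times kp$ matrix $\Sigma$, let
$$
J(M,\Sigma)=\min_{b\neq0}\,(Mb)^{\top}\Omega(b)^{-1}(Mb),\quad \Omega(b)=(b^{\top}\otimes I)\Sigma(b\otimes I).
$$
When $M$ is Gaussian, we write $J$ for this statistic with $\Sigma=\var(\vect M)$.
\end{definition}

This is the rank statistic of \citet{cragg1997}. For two independent columns it equals \eqref{eq:intro}. We record three standard facts about it. Let $\mathcal{R}$ be the cone of $k\times p$ matrices of rank less than $p$, and let $|\cdot|$ be the Euclidean norm.

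\begin{proposition}[The statistic as a distance]\label{prop:distance}
The following hold.
\begin{enumerate}
\item $J(M,\Sigma)$ is the squared distance from $M$ to $\mathcal{R}$ in the norm defined by $\Sigma^{-1}$.
\item $J$ is continuous in $(M,\Sigma)$.
\item Suppose $\mu_n\in\mathcal{R}$, $|\mu_n|\to\infty$, and $\mu_n/|\mu_n|$ converges to a matrix of rank $p-1$. If $\vect(M_n-\mu_n)\rightsquigarrow\mathcal{N}(0,\Sigma)$ and $\hat\Sigma_n=\Sigma+o_p(1)$, then $J(M_n,\hat\Sigma_n)\rightsquigarrow\chi^2_{k-p+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed $b$, the criterion is the squared distance to the subspace $\{N:Nb=0\}$, and the union of these subspaces is $\mathcal{R}$. The criterion is jointly continuous and $b$ may be restricted to the unit sphere, which gives the second claim. Near a matrix of rank $p-1$, the cone $\mathcal{R}$ is a smooth manifold of codimension $k-p+1$. Therefore $\mathcal{R}-\mu_n=|\mu_n|(\mathcal{R}-\mu_n/|\mu_n|)$ converges on bounded sets to a linear subspace of that codimension, which gives the third.
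\end{proof}

\section{Key insight}\label{sec:insight}

\subsection{Classic approaches: Wald test and projection}

The Wald approach estimates each $\theta_l$ by dividing the first $k-1$ coordinates of $\hat\mu_l$ by the last. When $\omega_l$ is of order $n^{-1/2}$, this ratio is not approximately normal, and Wald tests for such ratios can be badly distorted \citep{staiger1997,dufour1997}.

The projection approach avoids division. At the true $b$, the criterion in Definition~\ref{def:J} is $\chi^2_k$, so its minimum is dominated by $\chi^2_k$. This gives up a degree of freedom, and the loss persists when the instruments are strong. For one characteristic, the 5\% critical value rises from 3.84 to 5.99, and the null rejection rate under strong instruments falls to 1.4\%. To avoid the loss, we must show that minimizing over $b$ is always worth a full degree of freedom.

\subsection{The bound in a special case}

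Consider two independent Gaussian vectors with a common mean. After a common linear transformation, their covariances are $\diag(\bar s)$ and $\diag(s)$, where $s\in(0,1)^k$ and $\bar s=1-s$. Products and quotients of vectors are taken coordinatewise from now on. Define
$$
g=M_2-M_1,\quad m=sM_1+\bar sM_2.
$$
Then $g\sim\mathcal{N}(0,I)$, and $g$ is independent of $m$. Since $tM_1+(1-t)M_2=m-(t-s)g$, the criterion at $b=(t,1-t)^{\top}$ is
\begin{equation}\label{eq:Q}
Q(t)=\sum_{j=1}^k\frac{\{(t-s_j)g_j-m_j\}^2}{(t-s_j)^2+s_j\bar s_j},\quad\text{where } (t-s_j)^2+s_j\bar s_j=t^2\bar s_j+(1-t)^2s_j.
\end{equation}
At $b=(-1,1)^{\top}$ the criterion is $|g|^2$. Dropping $s_j\bar s_j$ from the denominators gives
\begin{equation}\label{eq:curve}
Q(t)\leq|g-x(t)|^2,\quad x(t)=\frac{m}{t-s}.
\end{equation}
Given $m$, the statistic is thus at most the squared distance from a standard Gaussian vector to a curve that passes through the origin at $t=\pm\infty$.

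If the covariances are proportional, all $s_j$ are equal and the curve is a line. The squared distance from $g$ to a line through the origin is $\chi^2_{k-1}$. This is, in essence, the argument of \citet{guggenberger2012}.

\subsection{A reflection that allows for arbitrary covariances}

In general the curve bends. Fix a critical value $c$, restrict $g$ to the sphere $|g|^2=c+\rho^2$, and follow the curve from the origin in each direction until it reaches points $x_+$ and $x_-$ of norm $\rho$. By \eqref{eq:curve}, the test accepts on a spherical cap around each of these two directions. For a line the caps are antipodal, and together they have exactly the measure that the chi-square bound requires. For a bent curve they can overlap, and their union is then too small.

Our key observation is that the lost measure is always recovered on the opposite side of the sphere. If $-g$ lies in both caps, then the test accepts at $g$. The proof uses values of $t$ in $(0,1)$, far from the true value, and it needs the terms $s_j\bar s_j$ that \eqref{eq:curve} discards.

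\begin{proposition}[Reflection inequality]\label{prop:reflect}
Fix $s\in(0,1)^k$, $m\neq0$, and $\rho>0$. Let $\mathcal{A}=\{g:\inf_tQ(t)\leq|g|^2-\rho^2\}$. There are vectors $x_+,x_-$ of norm $\rho$ such that the half spaces $H_{\pm}=\{g:g^{\top}x_{\pm}\geq\rho^2\}$ satisfy
$$
H_+\cup H_-\subset\mathcal{A},\qquad -(H_+\cap H_-)\subset\mathcal{A}.
$$
\end{proposition}

\begin{proof}
We proceed in five steps.

\emph{Step 1: the two caps.} A coordinate with $m_j=0$ contributes at most $g_j^2$ to $Q$. We may delete such coordinates and later pad $x_{\pm}$ with zeros. Let $s_*$ and $s^*$ be the smallest and largest remaining $s_j$. If $s_*=s^*$, take $x_{\pm}=\pm\rho m/|m|$. Then \eqref{eq:curve} gives $H_{\pm}\subset\mathcal{A}$, and $H_+\cap H_-$ is empty.

Otherwise, since $s_j\bar s_j\geq(s_j-s_*)(s^*-s_j)$, replacing $(t,s,m)$ by $(t-s_*,s-s_*,m)/(s^*-s_*)$ can only increase $Q$. So we may assume that $\min_js_j=0$, $\max_js_j=1$, and every $m_j\neq0$, provided that we use only $t\notin\{0,1\}$.

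Now $|x(t)|$ tends to infinity as $t\downarrow1$ or $t\uparrow0$, and to zero as $|t|\to\infty$. Choose $t_-<0$ and $t_+>1$ such that $x_{\pm}=x(t_{\pm})$ have norm $\rho$. For $g\in H_{\pm}$, \eqref{eq:curve} gives $Q(t_{\pm})\leq|g|^2-\rho^2$. This proves the first inclusion.

\emph{Step 2: normalization.} Fix $g$ with $g^{\top}x_{\pm}\leq-\rho^2$. We must show that $g\in\mathcal{A}$. Set
$$
\tau=\frac{m}{(t_+-s)(s-t_-)},\quad\text{so that}\quad x_+=\tau(s-t_-),\quad x_-=\tau(s-t_+).
$$
The affine function $y\mapsto g^{\top}\{\tau(y-s)\}$ is at least $\rho^2$ at $y=t_{\pm}$, hence also at $y=0$ and $y=1$. That is,
\begin{equation}\label{eq:hyp}
-g^{\top}(\tau s)\geq\rho^2,\quad g^{\top}(\tau\bar s)\geq\rho^2.
\end{equation}
Define
$$
\lambda=\sum_j\tau_j^2s_j,\quad \nu=\sum_j\tau_j^2\bar s_j,\quad w_1=\sum_j\tau_j^2s_j^2\bar s_j,\quad w_2=\sum_j\tau_j^2s_j\bar s_j^2.
$$
Both $\lambda$ and $\nu$ are positive. Let $w=w_1+w_2=\sum_j\tau_j^2s_j\bar s_j$, $N=\lambda+\nu$, and $L=1/\lambda+1/\nu$. The claim is unchanged when $(g,m,\rho)$ is multiplied by a positive constant, so assume $\rho^2+w=1$.

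We have $|\tau(y-s)|^2=\lambda(1-y)^2+\nu y^2-w$, and this equals $\rho^2$ at $y=t_{\pm}$. Therefore
$$
1-\lambda(1-y)^2-\nu y^2=N(t_+-y)(y-t_-)\quad\text{for all }y.
$$
Taking $y=0$ and $y=1$ shows that $\bar\lambda=1-\lambda$ and $\bar\nu=1-\nu$ are positive. Taking $y=s_j$ gives
\begin{equation}\label{eq:m}
m=\tau\left(\frac{\bar\lambda}{N}\bar s+\frac{\bar\nu}{N}s+s\bar s\right).
\end{equation}
Moreover, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:w}
w=\lambda-\sum_j\tau_j^2s_j^2\leq\lambda-\lambda^2/N=1/L.
\end{equation}

\emph{Step 3: an upper bound on $Q$.} For $t\in(0,1)$ and $\sigma\in\mathbb{R}$, define the scalars
$$
u=\frac{\bar\nu}{N(1-t)},\quad v=\frac{\bar\lambda}{Nt},\quad \phi=1+(1-t)\sigma,\quad \psi=1-t\sigma,
$$
and the vectors $\xi=\tau(v+\phi s)$ and $\zeta=\tau(u+\psi\bar s)$. Since $t\phi+(1-t)\psi=1$, \eqref{eq:m} says that $m=t\bar s\xi+(1-t)s\zeta$. Hence
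$$
(t-s)g-m=t\bar s(g-\xi)-(1-t)s(g+\zeta).
$$
Applying Cauchy--Schwarz to each term of \eqref{eq:Q},
\begin{align*}
Q(t)&\leq\sum_j\{\bar s_j(g_j-\xi_j)^2+s_j(g_j+\zeta_j)^2\}\\
&=|g|^2-2g^{\top}\{\tau(v\bar s-us+\sigma s\bar s)\}+\lambda u^2+\nu v^2+2w(v\phi+u\psi)+w_1\phi^2+w_2\psi^2.
\end{align*}
Write $\Delta(t)=Q(t)-|g|^2+\rho^2$. By \eqref{eq:hyp}, $u,v>0$, and $\rho^2=1-w$,
\begin{equation}\label{eq:Delta}
\Delta(t)\leq F+wG+w_1\phi^2+w_2\psi^2-2\sigma g^{\top}(\tau s\bar s),
\end{equation}
where
$$
F=1+\lambda u^2-2u+\nu v^2-2v,\quad G=2v(1+\phi)+2u(1+\psi)-1.
$$

\emph{Step 4: two values of $t$.} We use \eqref{eq:Delta} twice, with opposite values of $\sigma$, so that the last term cancels. For $y\in\{\lambda,\nu\}$ let $\varepsilon_y=(1-y)/(1+y)$, and let $\varepsilon=\max(\varepsilon_\lambda,\varepsilon_\nu)<1$. Define $e_1=\lambda\bar\nu/N$ and $e_2=\nu\bar\lambda/N$. Since $\lambda,\nu<1$, we have $0<e_1\leq\varepsilon_\nu$ and $0<e_2\leq\varepsilon_\lambda$.

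First take $t_1=1-e_1=\nu(1+\lambda)/N$ and $\sigma=3$. Then $u=1/\lambda$, $v=\varepsilon_\lambda/\nu$, $\phi=1+3e_1$, and $\psi=3e_1-2$. Using $1+3\lambda\geq(1+\lambda)^2$,
\begin{align*}
F&=-\frac{\bar\lambda}{\lambda}-\frac{\bar\lambda(1+3\lambda)}{\nu(1+\lambda)^2}\leq-\bar\lambda L,\\
G&=2v(5-3t_1)+2u(3e_1-1)-1=\frac{10\varepsilon_\lambda}{\nu}+\frac{6(\bar\nu-\bar\lambda)}{N}-\frac{2}{\lambda}-1.
\end{align*}
Next take $t_2=e_2$ and $\sigma=-3$. Then $v=1/\nu$, $u=\varepsilon_\nu/\lambda$, $\psi=1+3e_2$, and $\phi=3e_2-2$. The last display holds with $\lambda$ and $\nu$ interchanged in its final expressions.

Add the two bounds. Since $(3e_i-2)^2\leq4$, the coefficients of $w_1$ and $w_2$ are each at most $(1+3\varepsilon)^2+4$. We obtain
\begin{equation}\label{eq:sum}
\Delta(t_1)+\Delta(t_2)\leq-(\bar\lambda+\bar\nu)L+wK,\quad K=\frac{10\varepsilon_\lambda}{\nu}+\frac{10\varepsilon_\nu}{\lambda}-2L+3+6\varepsilon+9\varepsilon^2.
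\end{equation}

\emph{Step 5: a scalar inequality.} We claim that $K\leq(\bar\lambda+\bar\nu)L^2$. For $y\in\{\lambda,\nu\}$, expanding $\{L-5/(1+y)\}^2\geq0$ and multiplying by $1-y$ gives
$$
(1-y)L^2\geq10\varepsilon_yL-\frac{25\varepsilon_y}{1+y}.
$$
Since $L=2+\bar\lambda/\lambda+\bar\nu/\nu$, it follows that
$$
K-(\bar\lambda+\bar\nu)L^2\leq-1+6\varepsilon+9\varepsilon^2+\sum_{y=\lambda,\nu}\left\{\frac{25\varepsilon_y}{1+y}-\frac{10\varepsilon_y+2(1-y)}{y}\right\}.
$$
Substitute $y=(1-\varepsilon_y)/(1+\varepsilon_y)$ and expand the geometric series. The term in braces is
$$
\frac{25}{2}\varepsilon_y(1+\varepsilon_y)-\frac{14\varepsilon_y+10\varepsilon_y^2}{1-\varepsilon_y}\leq-\frac32\varepsilon_y-\frac{23}{2}\varepsilon_y^2-24\varepsilon_y^3.
$$
Both summands are negative. Keeping only one with $\varepsilon_y=\varepsilon$,
$$
K-(\bar\lambda+\bar\nu)L^2\leq-1+\frac92\varepsilon-24\varepsilon^3\leq-\frac14,
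$$
because the cubic is largest on $[0,1]$ at $\varepsilon=1/4$. This proves the claim. By \eqref{eq:w}, the bound in \eqref{eq:sum} is then at most zero. So $\Delta(t_1)\leq0$ or $\Delta(t_2)\leq0$, and $g\in\mathcal{A}$.
\end{proof}

\section{The chi-square bound}\label{sec:bound}

We state the main result in two parts. Theorem~\ref{thm:two} treats two independent vectors, which is what the test for compliers requires. Theorem~\ref{thm:kron} allows any number of columns. By Proposition~\ref{prop:distance}, the law of $J$ is weakly continuous in the mean and covariance of $M$. Since $\{J>c\}$ is open, it suffices to prove each bound on a dense set of parameters.

\begin{theorem}[Two independent vectors]\label{thm:two}
Let $M_1\sim\mathcal{N}(\mu_1,S_1)$ and $M_2\sim\mathcal{N}(\mu_2,S_2)$ be independent in $\mathbb{R}^k$, with $k\geq2$ and $S_1,S_2$ positive definite. If $\mu_1$ and $\mu_2$ are linearly dependent, then for every $c>0$,
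$$
\pr(J>c)\leq\pr(\chi^2_{k-1}>c).
$$
For each $(S_1,S_2)$, the supremum of the left side over such means equals the right side.
\end{theorem}

\begin{proof}
We may assume that both means are nonzero. The statistic is unchanged when $M_2$ is multiplied by a nonzero scalar, and when both vectors are multiplied by the same nonsingular matrix. So we may assume that $\mu_1=\mu_2$, $S_1=\diag(\bar s)$, and $S_2=\diag(s)$, as in Section~\ref{sec:insight}.

Condition on $m$, which is nonzero almost surely, and on $|g|$. Write $\pr^*$ for the conditional law, under which $g$ is uniform on a sphere. If $|g|^2\leq c$, then $J\leq c$. Otherwise apply Proposition~\ref{prop:reflect} with $\rho^2=|g|^2-c$, so that $J\leq c$ on $\mathcal{A}$. The set $-(H_+\cap H_-)$ is disjoint from $H_+\cup H_-$ and has the same probability as $H_+\cap H_-$. Therefore
$$
\pr^*(J\leq c)\geq\pr^*(H_+\cup H_-)+\pr^*(H_+\cap H_-)=\pr^*(H_+)+\pr^*(H_-)=\pr^*(g_1^2\geq\rho^2).
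$$
In both cases $\pr^*(J\leq c)\geq\pr^*(g_2^2+\cdots+g_k^2\leq c)$. Taking expectations proves the bound. The last claim follows from part 3 of Proposition~\ref{prop:distance}.
\end{proof}

To add columns, we use the generalized least squares identity. If $\Omega$ is positive definite and $\Gamma$ has full row rank, then
\begin{equation}\label{eq:gls}
\min_{y:\,\Gamma y=0}(x+y)^{\top}\Omega^{-1}(x+y)=(\Gamma x)^{\top}(\Gamma\Omega\Gamma^{\top})^{-1}(\Gamma x).
\end{equation}

\begin{theorem}[Two Kronecker products]\label{thm:kron}
Let $M$ be a $k\times p$ Gaussian matrix whose mean has rank less than $p$. Suppose that $\var(\vect M)$ is nonsingular and equals $A_1\otimes S_1+A_2\otimes S_2$, where the $p\times p$ matrices $A_l$ and the $k\times k$ matrices $S_l$ are positive semidefinite. Then for every $c>0$,
$$
\pr(J>c)\leq\pr(\chi^2_{k-p+1}>c).
$$
For each such covariance, the supremum of the left side over such means equals the right side.
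\end{theorem}

\begin{proof}
Choose $b_0\neq0$ with $E(M)b_0=0$. After an arbitrarily small perturbation, all four factors are positive definite and the vectors $a_l=A_lb_0$ are linearly independent. Rescale the factors so that $b_0^{\top}A_lb_0=1$.

Write $M=E(M)+N_1+N_2$, where the $N_l$ are independent centered Gaussian matrices with $\var(\vect N_l)=A_l\otimes S_l$. Let $\xi_l=N_lb_0\sim\mathcal{N}(0,S_l)$. Since $\cov(N_lb,\xi_l)=(a_l^{\top}b)S_l$, the matrix $N_l-\xi_la_l^{\top}$ is independent of $\xi_l$. Hence
$$
M=R+\xi_1a_1^{\top}+\xi_2a_2^{\top},\quad Rb_0=0,
$$
with $R$, $\xi_1$, and $\xi_2$ independent. Condition on $R$.

Let $\mathcal{K}=\{y:a_1^{\top}y=a_2^{\top}y=0\}$, which has dimension $p-2$. If $Ry=0$ for some nonzero $y\in\mathcal{K}$, then $J=0$. Otherwise choose a $(k-p+2)\times k$ matrix $\Gamma$ whose kernel is $R\mathcal{K}$. Choose $b_1$ with $a_1^{\top}b_1=1$ and $a_2^{\top}b_1=0$, and let $b_2=b_0-b_1$. Given $R$, the vectors
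$$
\tilde M_l=\Gamma Mb_l=\Gamma Rb_l+\Gamma\xi_l,\quad l=1,2,
$$
are independent and Gaussian, with covariances $\Gamma S_l\Gamma^{\top}$ and with means that sum to zero.

Take $b=t_1b_1+t_2b_2+y$ with $(t_1,t_2)\neq0$ and $y\in\mathcal{K}$. Cauchy--Schwarz gives $b^{\top}A_lb\geq(a_l^{\top}b)^2=t_l^2$, so $\Omega(b)\succeq t_1^2S_1+t_2^2S_2$. Replace $\Omega(b)$ by this lower bound and minimize over $y$ using \eqref{eq:gls}. This shows that $J$ is at most the statistic computed from $(\tilde M_1,\tilde M_2)$. Theorem~\ref{thm:two} in dimension $k-p+2$ proves the bound, and Proposition~\ref{prop:distance} again gives sharpness.
\end{proof}

In linear instrumental variable regression with $k$ instruments and $p-1$ nuisance coefficients, $J$ is the weak instrument limit of the continuously updated subvector Anderson--Rubin statistic. \citet{guggenberger2012} treat the case $A_2=0$. Theorem~\ref{thm:kron} covers errors whose conditional covariance is $h_1(Z)A_1+h_2(Z)A_2$ for nonnegative functions $h_1,h_2$ of the instruments. An example is a sample with two regimes whose error covariance matrices are unrelated. The next result shows that no third term can be allowed in general.

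\begin{theorem}[Three Kronecker products]\label{thm:three}
For every $c>0$, there are three independent Gaussian vectors in $\mathbb{R}^3$, with nonsingular diagonal covariances and linearly dependent means, such that $\pr(J>c)>\pr(\chi^2_1>c)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:three}.
\end{proof}

Theorem~\ref{thm:two} also justifies the customary reference distribution in regression with a noisy regressor.

\begin{corollary}[Errors in both variables]\label{cor:york}
Let $M_1\sim\mathcal{N}(\mu,S_1)$ and $M_2\sim\mathcal{N}(\beta_0\mu+C\gamma_0,S_2)$ be independent, with $S_1,S_2$ positive definite. Let $C$ be a known $k\times r$ matrix of rank $r\leq k-2$. For every $(\mu,\beta_0,\gamma_0)$, the statistic
$$
\inf_{\beta,\gamma}\,(M_2-\beta M_1-C\gamma)^{\top}(S_2+\beta^2S_1)^{-1}(M_2-\beta M_1-C\gamma)
$$
is stochastically dominated by $\chi^2_{k-r-1}$.
\end{corollary}

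\begin{proof}
Apply \eqref{eq:gls} with a matrix $\Gamma$ whose kernel is the column space of $C$. Then apply Theorem~\ref{thm:two} to $(\Gamma M_1,\Gamma M_2)$.
\end{proof}

With $C$ a column of ones, this is the minimized criterion for the line of \citet{york1966}. With $r=0$, it is the exact $Q$ statistic of \citet{bowden2019}. Under Gaussian errors with known variances, the usual chi-square tests based on these statistics therefore never overreject, however weak the signal and however unequal the variances.

\section{A hypothesis test to compare compliers}\label{sec:test}

\subsection{The test}

We test the hypothesis $\theta_1-\theta_2=\delta$ for a given $\delta$. The case $\delta=0$ is the hypothesis of \citet{singh2019} that two instruments have the same average complier characteristics. Let
$$
B_\delta=\begin{pmatrix}I&\delta\\0&1\end{pmatrix},\quad\text{so that}\quad B_\delta\mu_2=\omega_2\begin{pmatrix}\theta_2+\delta\\1\end{pmatrix}.
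$$
The hypothesis holds if and only if $\mu_1$ and $B_\delta\mu_2$ are proportional.

\begin{algorithm}[Test for a difference of complier parameters]\label{alg:test}
Split the sample into a fixed number of folds of equal size, up to rounding.
\begin{enumerate}
\item For each observation $i$, compute $\hat\eta_{1i}$ and $\hat\eta_{2i}$ from \eqref{eq:score}, with $(\hat\gamma_l,\hat\alpha_l)$ fitted on the other folds.
\item For $t\in[0,\pi]$, let $\bar\eta(t)$ and $\hat\Omega(t)$ be the sample mean and covariance of $\cos(t)\hat\eta_{1i}+\sin(t)B_\delta\hat\eta_{2i}$.
\item Calculate $J_n(\delta)=\min_tn\,\bar\eta(t)^{\top}\hat\Omega(t)^{-1}\bar\eta(t)$.
\item Reject if $J_n(\delta)$ exceeds $c_a$, the $(1-a)$ quantile of $\chi^2\{\dim(\theta_1)\}$.
\end{enumerate}
\end{algorithm}

The minimization is over one angle, whatever the number of characteristics. The weights $\hat\alpha_l$ may be the automatic $\kappa$ weights of \citet{singh2019}. The values of $\delta$ that are not rejected form a confidence region for $\theta_1-\theta_2$.

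\subsection{Uniform validity}

Write $\|\cdot\|$ for the $L_2$ norm with the fitted functions held fixed.

\begin{assumption}[Regularity conditions]\label{as:reg}
Let $\mathcal{P}$ be a set of laws that satisfy Assumption~\ref{as:id}. For constants $\bar c>0$ and $\bar C<\infty$, and for $l=1,2$, assume throughout $\mathcal{P}$:
\begin{enumerate}
\item Bounded propensity: $\bar c\leq\pi_l(X)\leq1-\bar c$.
\item Bounded moments: $E(|V|^4)\leq\bar C$, $\var(V\mid Z_l,X)\preceq\bar CI$, and $|\theta_l|\leq\bar C$.
\item Nondegenerate scores: $\var\{(\eta_1^{\top},\eta_2^{\top})^{\top}\}\succeq\bar cI$.
\item Rates: along every sequence in $\mathcal{P}$ and for every fold, $|\hat\alpha_l|_\infty=O_p(1)$, both $\|\hat\alpha_l-\alpha_l\|$ and $\|\hat\gamma_l-\gamma_l\|$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.
\end{enumerate}
\end{assumption}

The rate conditions are uniform versions of those in \citet{singh2019}. There is no positive lower bound on $\omega_1$ or $\omega_2$.

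The two scores are computed from the same observations and are correlated in general, so Theorem~\ref{thm:two} does not apply directly. However, the theorem is needed only when both instruments are weak. In that case the correlation vanishes.

\begin{proposition}[Weak instruments have nearly uncorrelated scores]\label{prop:uncorr}
Under Assumption~\ref{as:reg}, there is a constant $C$, depending only on $(\bar c,\bar C)$, such that
$$
|\cov(\eta_1,\eta_2)|\leq C(\omega_1+\omega_2)^{1/4}.
$$
\end{proposition}

\begin{proof}
Let $V^*$ be the value that $V$ would take under $(Z_1,Z_2)=(0,0)$. Independence and the bounded propensity give $E(|V^*|^4)\leq\bar C/\bar c^2$. By monotonicity, $V=V^*$ unless $D^{(1,0)}>D^{(0,0)}$ or $D^{(1,1)}>D^{(1,0)}$. These events have probabilities at most $\omega_1/\bar c$ and $\omega_2/\bar c$. By Cauchy--Schwarz, $\|V-V^*\|$ is at most a constant times $(\omega_1+\omega_2)^{1/4}$.

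The map $V\mapsto\eta_l$ in \eqref{eq:score} is linear, with $L_2$ operator norm bounded in terms of $\bar c$. It sends $V^*$ to $\eta_l^*=\alpha_l\{V^*-E(V^*\mid X)\}$. Given $X$, the variables $\alpha_1$, $\alpha_2$, and $V^*$ are independent, and $E(\alpha_l\mid X)=0$. Hence $\cov(\eta_1^*,\eta_2^*)=0$, and the claim follows from Cauchy--Schwarz.
\end{proof}

The proof also shows why results for proportional covariances do not suffice. The variance of $\eta_l^*$ is $E[\var(V^*\mid X)/\{\pi_l(X)(1-\pi_l(X))\}]$. These two matrices are typically not proportional once a propensity score depends on covariates. Even with constant propensity scores, a shift by $\delta\neq0$ destroys proportionality.

\begin{theorem}[Test for a difference of complier parameters]\label{thm:test}
Suppose Assumption~\ref{as:reg} holds.
\begin{enumerate}
\item Validity: $\limsup_{n\to\infty}\sup_{P\in\mathcal{P}}\pr\{J_n(\theta_1-\theta_2)>c_a\}\leq a$. The rejection probability tends to $a$ along every sequence with $n^{1/2}\max(\omega_1,\omega_2)\to\infty$.
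\item No loss under strong instruments: fix $\delta$. Along every sequence with $\omega_1,\omega_2$ bounded away from zero and $\theta_1-\theta_2-\delta=O(n^{-1/2})$, we have $J_n(\delta)=T_n(\delta)+o_p(1)$. Here $T_n(\delta)$ is the Wald statistic of \citet[Algorithm 1]{singh2019}, centered at $\delta$.
\item Consistency: fix $\delta$. The rejection probability tends to one along every sequence with $n^{1/2}\min(\omega_1,\omega_2)\,|\theta_1-\theta_2-\delta|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:inference}.
\end{proof}

In particular, $\{\delta:J_n(\delta)\leq c_a\}$ is a uniformly valid confidence region for a difference in complier characteristics, in local average treatment effects, or in counterfactual distributions on a finite grid. It does for the difference of two ratios what the method of \citet{fieller1954} does for one.

\section{Conclusion}\label{sec:conc}

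The compliers of two independent instruments can be compared at the usual critical value, however few they are. The reason is an exact Gaussian inequality: for independent vectors with arbitrary covariances, estimating the constant of proportionality is always worth a full degree of freedom. The inequality extends the subvector Anderson--Rubin bound from one Kronecker product to two, and it fails in general for three. Our guarantee for compliers is asymptotic, holds for a fixed number of characteristics, and does not cover two weak instruments that remain dependent given covariates.

\appendix

\section{Inference}\label{sec:inference}

We first record the standard expansion for cross fitted scores \citep{chernozhukov2018}. It does not involve the complier shares. Let $\eta=(\eta_1^{\top},\eta_2^{\top})^{\top}$.

\begin{lemma}[Estimated scores]\label{lem:dml}
Under Assumption~\ref{as:reg}, along every sequence in $\mathcal{P}$,
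$$
n^{-1/2}\sum_{i=1}^n(\hat\eta_i-\eta_i)=o_p(1),\quad n^{-1}\sum_{i=1}^n|\hat\eta_i-\eta_i|^2=o_p(1).
$$
\end{lemma}

\begin{proof}
Fix an instrument and a fold, and condition on the other folds. With $\tilde\gamma=\hat\gamma_l-\gamma_l$ and $\tilde\alpha=\hat\alpha_l-\alpha_l$,
$$
\hat\eta_l-\eta_l=\{\tilde\gamma(1,X)-\tilde\gamma(0,X)-\alpha_l\tilde\gamma(Z_l,X)\}+\tilde\alpha\{V-\gamma_l(Z_l,X)\}-\tilde\alpha\tilde\gamma(Z_l,X).
$$
The first two terms have mean zero. Their $L_2$ norms are $o_p(1)$, by the bounds on the propensity and the conditional variance. The third has $L_1$ norm $o_p(n^{-1/2})$ by the product rate, and $L_2$ norm $o_p(1)$ because $|\tilde\alpha|_\infty=O_p(1)$. Both claims follow from the conditional Chebyshev and Markov inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Take any sequence of laws in $\mathcal{P}$ and any bounded sequence $\delta_n$. Let $\hat\mu_l$ be the sample mean of $\hat\eta_{li}$, and define
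$$
M_n=n^{1/2}(\hat\mu_1,B_{\delta_n}\hat\mu_2),\quad \bar M_n=n^{1/2}(\mu_1,B_{\delta_n}\mu_2).
$$
Let $\Sigma_n$ be the covariance of the stacked vector $(\eta_1,B_{\delta_n}\eta_2)$, and let $\hat\Sigma_n$ be its estimate from the fitted scores. Then $J_n(\delta_n)=J(M_n,\hat\Sigma_n)$.

It suffices to show that every subsequence has a further subsequence along which the claims hold. The eigenvalues of $\Sigma_n$ are bounded away from zero and infinity, so we may assume that $\Sigma_n$ converges to a positive definite $\Sigma$. The fourth moments of $\eta$ are uniformly bounded. Lemma~\ref{lem:dml}, Lyapunov's central limit theorem, and Chebyshev's inequality give
\begin{equation}\label{eq:clt}
\vect(M_n-\bar M_n)\rightsquigarrow\mathcal{N}(0,\Sigma),\quad\hat\Sigma_n=\Sigma+o_p(1).
\end{equation}

\emph{Validity.} Set $\delta_n=\theta_1-\theta_2$. Then $\bar M_n$ has rank one, and $|\bar M_n|$ is of the same order as $n^{1/2}\max(\omega_1,\omega_2)$. Along a further subsequence, one of two cases holds.

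In the first, $|\bar M_n|\to\infty$ and $\bar M_n/|\bar M_n|$ converges. The limit has rank one, so $J_n(\delta_n)\rightsquigarrow\chi^2_{k-1}$ by Proposition~\ref{prop:distance}.

In the second, $\bar M_n$ converges to a matrix of rank at most one. Then $\omega_1,\omega_2\to0$, so $\Sigma$ is block diagonal by Proposition~\ref{prop:uncorr}. By \eqref{eq:clt} and continuity, $J_n(\delta_n)$ converges in distribution to a statistic $J$ covered by Theorem~\ref{thm:two}. Since the chi-square law is continuous,
$$
\limsup_n\pr\{J_n(\delta_n)>c_a\}\leq\pr(J\geq c_a)\leq a.
$$

\emph{No loss under strong instruments.} For a $k\times2$ matrix, divide the first $k-1$ entries of each column by its last entry, and let $r$ be the difference of the two resulting vectors. Near $n^{-1/2}\bar M_n$, the cone $\mathcal{R}$ is the zero set of $r$. There $r$ has bounded second derivatives, and its derivative $\dot r$ has singular values bounded away from zero. Moreover $\hat r=r(n^{-1/2}M_n)=\hat\theta_1-\hat\theta_2-\delta$ is $O_p(n^{-1/2})$. Linearizing the constraint in part 1 of Proposition~\ref{prop:distance} gives
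$$
J_n(\delta)=n\hat r^{\top}(\dot r\hat\Sigma_n\dot r^{\top})^{-1}\hat r+o_p(1),
$$
with $\dot r$ evaluated at $n^{-1/2}M_n$. The matrix $\dot r\hat\Sigma_n\dot r^{\top}$ is the sample covariance of $(I,-\hat\theta_1)\hat\eta_{1i}/\hat\omega_1-(I,-\hat\theta_2)\hat\eta_{2i}/\hat\omega_2$, where $\hat\omega_l$ is the last entry of $\hat\mu_l$. So the leading term is $T_n(\delta)$.

\emph{Consistency.} The vectors $(\theta_1^{\top},1)^{\top}$ and $(\theta_2^{\top}+\delta^{\top},1)^{\top}$ are bounded, and they span a parallelogram of area at least $|\theta_1-\theta_2-\delta|$. Hence the smaller singular value of $\bar M_n$, which is its Euclidean distance from $\mathcal{R}$, is at least a constant times $n^{1/2}\min(\omega_1,\omega_2)|\theta_1-\theta_2-\delta|$. This tends to infinity, so $J_n(\delta)\to\infty$ in probability by \eqref{eq:clt}.
\end{proof}

\section{Three independent vectors}\label{sec:three}

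We compare the null hypothesis with a sphere in $\mathbb{R}^3$, for which the chi-square approximation has exponentially small error. Spheres play a related role in \citet{andrews2016}. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $G\sim\mathcal{N}(0,I_3)$. For polynomials on the plane and $U\sim\mathcal{N}(0,I_2)$, define
$$
\mathcal{B}(f,\tilde f)=E\{f(U)\tilde f(U)-\nabla f(U)^{\top}\nabla\tilde f(U)\}.
$$

\begin{lemma}[Distance to a nearly flat surface]\label{lem:tube}
Let $\mathcal{S}\subset\mathbb{R}^3$ be closed. Suppose that near the origin it is the graph, over a plane, of an analytic function $f=f_2+f_3+\cdots$, with $f_j$ homogeneous of degree $j$. For fixed $r>0$, as $\epsilon\downarrow0$,
\begin{align*}
\pr\{\dist(G,\epsilon^{-1}\mathcal{S})>r\}&=\pr(\chi_1^2>r^2)+\epsilon^2r\varphi(r)\mathcal{B}(f_2,f_2)+\epsilon^4\Psi_r(f_2)\\
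&\quad+\epsilon^4r\varphi(r)\{\mathcal{B}(f_3,f_3)+2\mathcal{B}(f_2,f_4)\}+o(\epsilon^4),
\end{align*}
where $\Psi_r(f_2)$ depends on $\mathcal{S}$ only through $f_2$.
\end{lemma}

\begin{proof}
The event $|G|>\log(1/\epsilon)$ has probability $o(\epsilon^4)$, and so does its contribution to any fixed moment of $G$. Within distance $r$ of the complementary ball, $\epsilon^{-1}\mathcal{S}$ is the graph of $f^\epsilon=\sum_j\epsilon^{j-1}f_j$. A point of the ball above $u$ lies within $r$ of this graph exactly when its height is in $[\ell_-(u),\ell_+(u)]$, where
$$
\ell_{\pm}(u)=\pm\max_{|y|\leq r}\{\pm f^\epsilon(u+y)+(r^2-|y|^2)^{1/2}\}.
$$
Truncating $f^\epsilon$ after degree five changes $\ell_\pm$ by $o(\epsilon^4)$ uniformly. When $f^\epsilon=0$, the maximizer $y=0$ is unique and nondegenerate. By the implicit function theorem, $\ell_\pm(u)$ is therefore a smooth function of the derivatives of $f^\epsilon$ at $u$. These derivatives are $O(\epsilon)$ up to powers of $\log(1/\epsilon)$. Taylor expansion to fourth order shows that the probability $E[\Phi\{\ell_+(U)\}-\Phi\{\ell_-(U)\}]$ equals, up to $o(\epsilon^4)$, a polynomial of degree four in the coefficients of $f^\epsilon$. This polynomial depends only on $r$.

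Reflection in the plane shows that the polynomial is even. Up to cubic terms, $\ell_\pm=f^\epsilon\pm r(1+|\nabla f^\epsilon|^2/2)$. So its constant part is $2\Phi(r)-1$, and its quadratic part is $-r\varphi(r)\mathcal{B}(f^\epsilon,f^\epsilon)$. In the quartic part, only terms involving $f_2$ alone are as large as $\epsilon^4$. Finally, $\mathcal{B}(f_2,f_3)=0$ by parity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $r=c^{1/2}$ and $\mathbf{1}=(1,1,1)^{\top}$. Take the three vectors to be the columns of
$$
M=\epsilon^{-1}(I-\mathbf{1}\mathbf{1}^{\top}/3)+\diag(G)+\sigma N,
$$
where $N$ has zero diagonal and independent standard normal entries elsewhere, independent of $G$. The mean of $M$ annihilates $\mathbf{1}$. Define
$$
\mathcal{S}=\left\{x\in\mathbb{R}^3:\det\{I-\mathbf{1}\mathbf{1}^{\top}/3+\diag(x)\}=0\right\}.
$$
By part 1 of Proposition~\ref{prop:distance} and compactness, $\liminf_{\sigma\downarrow0}J\geq\dist(G,\epsilon^{-1}\mathcal{S})^2$. By Fatou's lemma, it suffices to find $\epsilon$ such that $\pr\{\dist(G,\epsilon^{-1}\mathcal{S})>r\}>\pr(\chi^2_1>c)$.

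Near the origin, $\mathcal{S}$ is the surface $\sum_ix_i/(1+x_i)=0$. Compare it with the sphere $\mathcal{S}_0=\{x:\sum_i(x_i-x_i^2)=0\}$. Write $x=u+t\mathbf{1}$ with $u\perp\mathbf{1}$, so that the height above the common tangent plane is $3^{1/2}t$. In suitable polar coordinates on that plane,
$$
H(u)=\sum_iu_i^3=6^{-1/2}|u|^3\cos3\vartheta,\quad\sum_iu_i^4=|u|^4/2.
$$
The equation of $\mathcal{S}_0$ is $3t=|u|^2+3t^2$. The equation of $\mathcal{S}$ is
$$
3t=|u|^2+3t^2-H(u)-3t|u|^2+|u|^4/2+O(|u|^5).
$$
Solving for the height, the two graph functions are
$$
f^{\mathcal{S}_0}=3^{-1/2}(|u|^2+|u|^4/3)+O(|u|^5),\quad f^{\mathcal{S}}=f^{\mathcal{S}_0}-3^{-1/2}(H+|u|^4/2)+O(|u|^5).
$$
Since $E|U|^4=8$ and $E|U|^6=48$, we have $\mathcal{B}(H,H)=4-12=-8$ and $\mathcal{B}(|u|^2,|u|^4)=48-64=-16$. The surfaces have the same $f_2$, so Lemma~\ref{lem:tube} gives
$$
\pr\{\dist(G,\epsilon^{-1}\mathcal{S})>r\}-\pr\{\dist(G,\epsilon^{-1}\mathcal{S}_0)>r\}=\frac{-8+16}{3}\,r\varphi(r)\epsilon^4+o(\epsilon^4).
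$$

The sphere $\epsilon^{-1}\mathcal{S}_0$ passes through the origin and has radius $R=3^{1/2}/(2\epsilon)$. The distance from $G$ to its center has density $(y/R)\{\varphi(y-R)-\varphi(y+R)\}$ for $y>0$. Its integral over $[R-r,R+r]$ is $2\Phi(r)-1+o(\epsilon^4)$. Therefore
$$
\pr\{\dist(G,\epsilon^{-1}\mathcal{S})>r\}=\pr(\chi^2_1>c)+\frac83r\varphi(r)\epsilon^4+o(\epsilon^4),
$$
which exceeds $\pr(\chi^2_1>c)$ for small $\epsilon$.
\end{proof}

\end{document}
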